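\documentclass{amsart}

\usepackage[colorlinks]{hyperref}
\usepackage{mathtools}
\usepackage{bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\Leb}{\mathcal{L}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\Eac}{E_{\mathrm{ac}}}

\begin{document}

\title[Densities of Fr\'echet barycenters]{Densities of Fr\'echet barycenters: a law of large numbers that singles out the quadratic cost}
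\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Fr\'echet barycenters of random probability measures on $\R^d$, $d\ge2$, for a cost $g(x-y)$. The function $g\ge 0$ is $C^1$, vanishes at the origin, has a continuous positive definite Hessian elsewhere, and grows like $|x|^p$ with $p>1$. Call a random measure regular if its expected $p$-th moment is finite and, almost surely, it has convex support and a bounded density that is locally bounded away from zero on this support. We prove that empirical barycenters converge in total variation for every regular random measure if and only if $g$ is a quadratic form. The positive part rests on a regularity theorem for the degenerate Monge--Amp\`ere equation: a bounded density can be transported onto a measure of the above kind by a Brenier potential whose Hessian has no singular part where the source has positive lower density.
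\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is about the law of large numbers for averages of probability measures on $\R^d$, taken with respect to a transportation cost
\[
J(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int g(x-y)\,d\gamma .
\]
The \emph{Fr\'echet barycenter} of a random measure $\bm\mu$ minimizes $\nu\mapsto\E J(\bm\mu,\nu)$. For the quadratic cost this notion goes back to M.~Agueh and G.~Carlier~\cite{AC}. T.~Le~Gouic and J.-M.~Loubes~\cite{LL} proved the law of large numbers for power costs, and A.~Kroshnin~\cite{K} proved it for a very general class of costs. These results, like the rates in~\cite{CDM}, concern the transportation topology, which does not see densities. Barycenters of absolutely continuous measures often do have densities~\cite{AC,KP,Ma,BFR1,BFR2,BP}, and convergence in stronger senses is known when a fixed strictly convex regularizer is added~\cite{BCP,CEK}. We ask whether the densities of the unregularized empirical barycenters converge.

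Some condition on the supports is needed. Let $\bm\mu$ be uniform on $[0,\bm u]\cup[\bm u+1,2]$, with $\bm u$ uniform on $[0,1]$, and take the quadratic cost. Averaging quantile functions shows that the barycenter is uniform on $[0,2]$, whereas every empirical barycenter is uniform on a set of length~$1$. Each of the $n$ observations opens a gap of width $1/n$.

We therefore consider \emph{regular} random measures. They have finite expected cost and, almost surely, a convex support and a bounded density that is bounded away from zero on bounded subsets of the support. The bounds may be random and need not be integrable, and no continuity is required. The function $g$ is $C^1$, has a continuous positive definite Hessian away from the origin, and has superlinear power growth (Assumption~\ref{asm:g}). Our main result is the following dichotomy.
\begin{itemize}
\item If $g$ is a quadratic form, then for every regular random measure the densities of the empirical barycenters converge almost surely to the density of the barycenter in $L^q$, for all $1\le q<\infty$ (Theorem~\ref{thm:lln}).
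\item If $d\ge2$ and $g$ is not a quadratic form, then there is a regular random measure, with full support and Gaussian barycenter $\nu$, whose empirical barycenters eventually vanish on open sets of $\nu$-measure bounded away from zero (Corollary~\ref{cor:main}).
\end{itemize}
In particular, among the costs $|x-y|^p$ with $1<p<\infty$ and $d\ge2$, the law of large numbers holds in total variation for all regular random measures only when $p=2$. Even then, convexity of the supports cannot be weakened to connectedness.

For the quadratic cost, the central point is the identity
\begin{equation}\label{eq:balance-intro}
\E\,\nabla^2\phi_{\bm\mu}=I\qquad\nu\text{-a.e.},
\end{equation}
where $\nabla^2\phi_\mu$ is the pointwise Hessian of the Brenier potential from the barycenter $\nu$ to $\mu$. Y.-H.~Kim and B.~Pass~\cite{KP} proved the corresponding inequality, and J.~Ma~\cite{Ma} proved equality for finitely many measures. For a continuum of measures equality can fail, as in the example above, because singular parts of Hessians can average to an absolutely continuous measure.

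The $W^{2,1}$ theory of G.~De~Philippis and A.~Figalli~\cite{DF1} (see also~\cite{Caf,DFS,Mo1}) excludes singular parts when the right-hand side of the Monge--Amp\`ere equation is bounded above and below, or degenerates in a controlled way. No such lower bound is available for a barycenter, and C.~Mooney~\cite{Mo2} showed that an upper bound alone allows a singular part. Theorem~\ref{thm:MA} locates this part: for a bounded source density and a regular target, it is carried by the set where the source has zero lower density. This gives~\eqref{eq:balance-intro} for every regular random measure.

For the other costs we start from G.~Loeper's observation~\cite{Lo} that optimal maps between smooth positive densities can be discontinuous when the Ma--Trudinger--Wang condition~\cite{MTW} fails. We show that every non-quadratic cost of our class admits a stable discontinuity, and that such discontinuities open gaps in empirical barycenters.

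Section~\ref{sec:prelim} fixes the setting and recalls known facts. Section~\ref{sec:hessians} treats second derivatives of Brenier potentials, and Section~\ref{sec:cracks} constructs the discontinuous maps. Both are applied to barycenters in Section~\ref{sec:bary}, where the main result is proved.

\section{The transport problem}\label{sec:prelim}

\subsection{Notations}

We write $\Leb$ for Lebesgue measure, $|A|=\Leb(A)$, and $B_r(y)$ for an open ball. The set of plans with marginals $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. The total variation distance is $\|\mu-\nu\|\coloneqq\sup_A|\mu(A)-\nu(A)|$.

For a convex function $\phi$, the Legendre transform is $\phi^*$ and the subdifferential is $\partial\phi$. On the interior of $\{\phi<\infty\}$ the distributional Hessian is a measure with positive semidefinite values,
\[
D^2\phi=\nabla^2\phi\,\Leb+D^2_s\phi .
\]
Here $\nabla^2\phi$ is the pointwise Hessian in the sense of Alexandrov and $D^2_s\phi$ is singular. The trace of $D^2\phi$ is denoted by $\Delta\phi$. If the gradients of two convex functions agree on a measurable set, their pointwise Hessians agree a.e.\ on it. If $\phi$ differs from an affine function by at most $h$ on $B_{2r}(y)$, then testing with a cutoff function gives
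\begin{equation}\label{eq:lap}
\Delta\phi\bigl(B_r(y)\bigr)\le C_d\,h\,r^{d-2}.
\end{equation}

\subsection{Costs and barycenters}\label{subsec:costs}

The cost is $c(x,y)=g(x-y)$, and the following assumption is in force throughout.

\begin{assumption}\label{asm:g}
The function $g\ge0$ belongs to $C^1(\R^d)\cap C^2(\R^d\setminus\{0\})$, $g(0)=0$, and $\nabla^2g(x)$ is positive definite for $x\ne0$. There are $p>1$ and $C\ge1$ such that $C^{-1}|x|^p\le g(x)\le C|x|^p$ for $|x|\ge1$.
\end{assumption}

Thus $g$ is strictly convex and $\nabla g$ is a homeomorphism of $\R^d$ fixing the origin. Its inverse $\nabla g^*$ is $C^1$ away from the origin. Let $E_0$ be the set of probability measures with finite $p$-th moment, and $\Eac$ the set of its absolutely continuous elements.

We use three standard facts (see~\cite[Chapter~6]{AGS} and~\cite[Chapter~5]{V}).
\begin{itemize}
\item For $\mu\in\Eac$ and $\nu\in E_0$ the optimal plan is unique, and its support is $c$-cyclically monotone.
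\item A weak limit of optimal plans with bounded costs is optimal.
\item For every $c$-cyclically monotone set $\Gamma$ there is $\varphi\colon\R^d\to[-\infty,\infty)$ such that, whenever $(x,y)\in\Gamma$, the value $\varphi(y)$ is finite and $y$ minimizes $c(x,\cdot)-\varphi$.
\end{itemize}

Let $P$ be a distribution on $\Eac$ with $\int J(\mu,\delta_0)\,dP<\infty$. Let $\bm\mu_1,\bm\mu_2,\dots$ be independent with law $P$, and put $\bm P_n\coloneqq\frac1n\sum_{i\le n}\delta_{\bm\mu_i}$. By~\cite[Section~5]{K}, the functional $\int J(\mu,\cdot)\,dP(\mu)$ has a unique minimizer $\bary(P)$, and the empirical barycenters $\bm\nu_n\coloneqq\bary(\bm P_n)$ satisfy
\begin{equation}\label{eq:K}
J\bigl(\bm\nu_n,\bary(P)\bigr)\to0\quad\text{a.s.}
\end{equation}
Convergence with respect to $J$ implies weak convergence and convergence of $p$-th moments~\cite[Section~3]{K}.

\begin{definition}\label{def:regular}
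A measure $\mu\in\Eac$ is \emph{regular} if its support is convex and it has a bounded density which is bounded away from zero on every bounded subset of $\supp\mu$. A distribution $P$ is \emph{regular} if $\int J(\mu,\delta_0)\,dP<\infty$ and $P$-a.e.\ $\mu$ is regular.
\end{definition}

Uniform measures on convex bodies are regular. So are all measures in $E_0$ with a bounded, continuous and positive density on $\R^d$.

\subsection{The quadratic cost}

Let $g(x)=|x|^2/2$ and $\mu,\nu\in\Eac$, with densities $f$ and $\rho$. A \emph{Brenier potential} from $\nu$ to $\mu$ is a lower semicontinuous convex function $\phi$, finite $\nu$-a.e., with $(\nabla\phi)_\#\nu=\mu$. It exists, its gradient is the unique optimal map, and $\psi=\phi^*$ is a Brenier potential from $\mu$ to $\nu$. By~\cite{Mc},
\begin{equation}\label{eq:jac}
\rho=f(\nabla\phi)\det\nabla^2\phi,\qquad \nabla^2\psi(\nabla\phi)=(\nabla^2\phi)^{-1}\qquad\nu\text{-a.e.}
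\end{equation}
If $\supp\mu$ is convex, we may redefine $\psi$ as $+\infty$ outside $\supp\mu$. Its Legendre transform is then still a Brenier potential from $\nu$ to $\mu$.

Let $U_\nu$ be the interior of the convex hull of $\supp\nu$. Then $\nu(U_\nu)=1$, $\phi$ is finite on $U_\nu$, and $U_\nu$ is exactly the set where the continuous function
\[
a_\nu(y)\coloneqq\min_{|e|=1}\int\bigl(e\cdot(y'-y)\bigr)_+\,d\nu(y')
\]
is positive. For $x\in\partial\phi(y)$, integrate the inequality $x\cdot(y'-y)\le\nabla\phi(y')\cdot(y'-y)$ over the half-space where its left side is positive. This gives
\begin{equation}\label{eq:grad}
|x|\,a_\nu(y)\le\Bigl(\int|x'|^2\,d\mu(x')\Bigr)^{1/2}\Bigl(\int|y'-y|^2\,d\nu(y')\Bigr)^{1/2}.
\end{equation}

\section{Second derivatives of Brenier potentials}\label{sec:hessians}

In this section $g(x)=|x|^2/2$.

\subsection{The singular part of the Hessian}

For $\nu\in\Eac$ put
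\[
G_\nu\coloneqq\Bigl\{y:\liminf_{r\to0}r^{-d}\nu\bigl(B_r(y)\bigr)>0\Bigr\}.
\]
This is a Borel set of full $\nu$-measure.

\begin{theorem}\label{thm:MA}
Let $\mu$ be regular and let $\nu\in\Eac$ have a bounded density. Let $\phi$ be a Brenier potential from $\nu$ to $\mu$ such that $\phi^*=+\infty$ outside $\supp\mu$, and let $O$ be the interior of $\{\phi<\infty\}$. Then $D^2_s\phi$ vanishes on $G_\nu\cap O$.
\end{theorem}

As in~\cite{DF1}, we compare the mass of the Hessian in a suitable convex set with its pointwise size on a fixed portion of that set, and then use a covering argument. The usual covering lemma for sections needs a doubling property that we do not have. We use instead the polar bodies of approximate subdifferentials. They play the role of Macbeath regions of the epigraph, and Lemma~\ref{lem:regions}(c) is a form of the overlap property of such regions~\cite{ELR}.

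Write $\psi=\phi^*$, $\sigma=\Delta\phi$ and $\tau=\tr\nabla^2\phi$. For $y\in O$ and $h>0$ define
\[
\psi_y(x)\coloneqq\psi(x)+\phi(y)-x\cdot y\ge0,\qquad D_{y,h}\coloneqq\{x:\psi_y(x)\le h\}\subset\supp\mu .
\]
Every $x\in D_{y,h}$ satisfies
\begin{equation}\label{eq:subgrad}
\phi(y+v)\ge\phi(y)+x\cdot v-h\qquad\text{for all }v,
\end{equation}
so the convex set $D_{y,h}$ is compact. It has interior points, because $\psi_y$ vanishes on $\partial\phi(y)$ and is bounded on some ball. Hence
\[
|v|_{y,h}\coloneqq\frac1h\max_{x,x'\in D_{y,h}}(x-x')\cdot v
\]
is a norm. Put
\[
M_{y,h}(s)\coloneqq\{y+v:|v|_{y,h}\le s\},\qquad w_{y,h}\coloneqq\frac h{\diam D_{y,h}},\qquad\Theta_{y,h}\coloneqq\frac h{w_{y,h}^2}.
\]
We omit the indices when they are fixed. Note that $\max_{|v|=1}|v|_{y,h}=1/w$, so $w$ is the inradius of $M(1)$.

\begin{lemma}\label{lem:regions}
Let $y\in O$, $x_0\in\partial\phi(y)$ and $h>0$.
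\begin{enumerate}
\item[(a)] If $|v|_{y,h}\le s\le1$, then $0\le\phi(y+v)-\phi(y)-x_0\cdot v\le sh$.
\item[(b)] If $h'\le h$, then $|\cdot|_{y,h}\le|\cdot|_{y,h'}$.
\item[(c)] If $z\in M_{y,h}(1/2)$, then $z\in O$ and $\frac12|\cdot|_{y,h}\le|\cdot|_{z,h}\le2|\cdot|_{y,h}$.
\item[(d)] Let $s\le1/2$. Every finite family of sets $M_{y_k,h_k}(s)$ has a disjoint subfamily whose dilates $M_{y_k,h_k}(9s)$ cover the union of the whole family.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\psi_y$ is convex and vanishes at $x_0$,
\begin{equation}\label{eq:dilate}
D_{y,th}-x_0\subset t\,(D_{y,h}-x_0)\qquad\text{for }t\ge1 .
\end{equation}
This proves (b). It also shows that $|(x-x_0)\cdot v|\le s\max\{h,\psi_y(x)\}$ whenever $|v|_{y,h}\le s$ and $\psi(x)<\infty$. Now (a) follows from
\[
\phi(y+v)-\phi(y)-x_0\cdot v=\sup_x\bigl[(x-x_0)\cdot v-\psi_y(x)\bigr].
\]

Let $z=y+v\in M_{y,h}(1/2)$. Then $z\in O$ by (a), and
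\[
\psi_z(x)=\psi_y(x)-(x-x_0)\cdot v+\bigl[\phi(y+v)-\phi(y)-x_0\cdot v\bigr].
\]
The preceding bounds give $D_{y,h}\subset D_{z,2h}$ and $D_{z,h}\subset D_{y,2h}$. With~\eqref{eq:dilate} this proves (c).

Suppose that $z\in M_{y,h}(s)\cap M_{y',h'}(s)$ and $h'\le h$. By (b) and (c),
\[
|\cdot|_{y,h}\le2|\cdot|_{z,h}\le2|\cdot|_{z,h'}\le4|\cdot|_{y',h'},
\]
so $M_{y',h'}(s)\subset M_{y,h}(9s)$. Greedy selection in order of decreasing $h_k$ proves (d).
\end{proof}

The singular part of $\sigma$ is concentrated on points where $\sigma$ has infinite density. By inner regularity, Theorem~\ref{thm:MA} therefore reduces to showing that $\sigma(N)=0$ for every compact set $N\subset O$ with the following property: there are $\theta,r_0>0$ such that, for all $y\in N$,
\begin{equation}\label{eq:N}
\nu\bigl(B_r(y)\bigr)\ge\theta r^d\ \text{ for }r\le r_0,\qquad\lim_{r\to0}r^{-d}\sigma\bigl(B_r(y)\bigr)=\infty .
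\end{equation}
Fix such a set. In the rest of this subsection, $C$ denotes constants that depend only on $d,\mu,\nu,\phi,N,\theta$.

\begin{lemma}\label{lem:upper}
If $y\in N$, $h\le1$, $w_{y,h}\le r_0$ and $0<\kappa<1$, then
\[
\sigma\bigl(N\cap M(9/20)\bigr)\le C\,\Theta\Bigl(\kappa\,|M(1)|+\bigl|M(1/2)\cap\{\tau>\kappa^d\Theta\}\bigr|\Bigr).
\]
\end{lemma}

\begin{proof}
Put $r=w/20$ and take a maximal $r$-separated subset $\{z_j\}$ of $N\cap M(9/20)$. The balls $B_r(z_j)$ cover this set. The balls $B_{r/2}(z_j)$ are disjoint and lie in $M(1/2)$, and $B_{2r}(z_j)\subset M(1)$. By Lemma~\ref{lem:regions}(a), \eqref{eq:lap} and~\eqref{eq:N},
\[
\sigma\bigl(B_r(z_j)\bigr)\le Chr^{d-2}\le C\Theta\,\nu\bigl(B_{r/2}(z_j)\bigr).
\]
Summing over $j$, we get
\begin{equation}\label{eq:sigma-nu}
\sigma\bigl(N\cap M(9/20)\bigr)\le C\Theta\,\nu\bigl(M(1/2)\bigr).
\end{equation}

It remains to estimate $\nu(M(1/2))$. Let $B$ be the closed unit ball. By John's lemma there are a point $\bar x$ and a positive definite symmetric matrix $A$ such that $\bar x+AB\subset D_{y,h}\subset\bar x+dAB$. Then
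\begin{equation}\label{eq:john}
2|Av|\le h|v|_{y,h}\le2d|Av|,\qquad \Theta\le4d^2\|A\|^2/h .
\end{equation}
Since $0\le\psi_y\le h$ on $D_{y,h}$, convexity gives $|A(\nabla\psi(x)-y)|\le2h$ for a.e.\ $x\in\bar x+\frac12AB$. As $(\nabla\psi)_\#\mu=\nu$, it follows that
\[
\mu\bigl(\bar x+\tfrac12AB\bigr)\le\nu\bigl(y+2hA^{-1}B\bigr).
\]
By~\eqref{eq:subgrad}, the sets $D_{y,h}$ with $y\in N$ and $h\le1$ lie in one bounded subset of $\supp\mu$. There the density $f$ of $\mu$ is bounded below, while the density $\rho$ of $\nu$ is bounded above everywhere. Hence
\begin{equation}\label{eq:detA}
(\det A)^2\le Ch^d .
\end{equation}

Take $x_0\in\partial\phi(y)$ and consider
\[
u(z)\coloneqq h^{-1}\bigl[\phi(y+hA^{-1}z)-\phi(y)-x_0\cdot hA^{-1}z\bigr].
\]
By~\eqref{eq:john}, the set $M(1)$ corresponds to a symmetric convex body $\tilde M$ with $\frac1{2d}B\subset\tilde M\subset\frac12B$. We have $0\le u\le1$ on $\tilde M$, so $\int_{\tilde M/2}\tr\nabla^2u\,dz\le C$. At corresponding points $\nabla^2\phi=h^{-1}A\,\nabla^2u\,A$. Thus the smallest eigenvalue of $\nabla^2u$ is at most $h\tau/\|A\|^2\le C\tau/\Theta$. By~\eqref{eq:jac}, the boundedness of $f$, and~\eqref{eq:detA}, a.e.\ on $M(1/2)$ we have
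\[
\rho\le C\det\nabla^2\phi\le C\det\nabla^2u\le C\,\frac\tau\Theta\,(\tr\nabla^2u)^{d-1}.
\]
The part of $M(1/2)$ where $\tr\nabla^2u>1/\kappa$ has volume at most $C\kappa|M(1)|$. On the remaining part, $\rho\le C\kappa$ unless $\tau>\kappa^d\Theta$. Since $\rho$ is bounded,
\[
\nu\bigl(M(1/2)\bigr)\le C\kappa|M(1)|+C\bigl|M(1/2)\cap\{\tau>\kappa^d\Theta\}\bigr| .
\]
Together with~\eqref{eq:sigma-nu} this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $y\in N$. Then $w_{y,h}\to0$ and $\Theta_{y,h}\to\infty$ as $h\to0$. Moreover, there are arbitrarily small $h$ such that
\begin{equation}\label{eq:good}
\Theta\,|M(1)|\le C\,\sigma\bigl(M(1/20)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regions}(b), $w_{y,h}$ is nondecreasing in $h$. If it did not tend to zero, Lemma~\ref{lem:regions}(a) would make $\phi$ affine near $y$, contrary to~\eqref{eq:N}. By~\eqref{eq:lap} we have $\sigma(B_{w/2}(y))\le C\Theta w^d$, so~\eqref{eq:N} gives $\Theta\to\infty$.

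Put $\eta=120^{-2}$. Since $\Theta\to\infty$, there are arbitrarily small $h$ with $\Theta_{y,\eta h}\ge\Theta_{y,h}$, that is, with $w_{y,\eta h}\le w_{y,h}/120$. Fix such an $h$. Let $x,x'$ realize the diameter of $D_{y,\eta h}$, and put $v=3w_{y,\eta h}(x-x')/|x-x'|$. Then $|v|\le w/40$ and $(x-x')\cdot v=3\eta h$.

Let $x_0\in\partial\phi(y)$. For $z\in M(\eta/8)$, inequality~\eqref{eq:subgrad} and Lemma~\ref{lem:regions}(a) give
\[
\phi(z+v)+\phi(z-v)-2\phi(z)\ge\eta h+(x+x'-2x_0)\cdot(z-y)-\frac{\eta h}4\ge\frac{\eta h}2 .
\]
The integral of the left side over $M(\eta/8)$ equals
\[
\int_{-1}^1(1-|t|)\,(v\cdot D^2\phi\,v)\bigl(M(\eta/8)+tv\bigr)\,dt\le|v|^2\,\sigma\bigl(M(1/20)\bigr).
\]
Hence $h|M(1)|\le Cw^2\sigma(M(1/20))$, which is~\eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MA}]
By compactness of $N$ and Lemma~\ref{lem:regions}(a)--(c), all the sets $M_{y,h}(1)$ with $y\in N$ and $h\le1$ lie in one compact set $Y'\subset\overline O$. The sets $M_{y,h}(1/2)$ therefore lie in the compact set $Y\coloneqq\frac12N+\frac12Y'\subset O$.

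Fix $\kappa\in(0,1)$ and an integer $j_0$. For each $y\in N$, Lemma~\ref{lem:lower} provides $h\le1$ such that~\eqref{eq:good} holds, $w\le r_0$ and $\Theta\ge2^{j_0}$. By compactness and Lemma~\ref{lem:regions}(d) we can select finitely many of these pairs $(y,h)$, indexed by $k$, so that the sets $M_k(1/20)$ are disjoint and the sets $M_k(9/20)$ cover $N$. By~\eqref{eq:good},
\[
\sum_k\Theta_k|M_k(1)|\le C\sigma(Y)\le C .
\]
Call $k$ \emph{heavy} if $|M_k(1/2)\cap\{\tau>\kappa^d\Theta_k\}|>\kappa|M_k(1)|$. Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:heavy}
\sigma(N)\le C\kappa+C\sum_{k\text{ heavy}}\Theta_k|M_k(1)| .
\end{equation}

Let $I_j$ be the set of heavy indices with $2^j\le\Theta_k<2^{j+1}$. Apply Lemma~\ref{lem:regions}(d) to the sets $M_k(1/2)$, $k\in I_j$, and let $I_j'$ index the disjoint subfamily. Then
\begin{align*}
\sum_{k\in I_j}|M_k(1)|&=20^d\Bigl|\bigcup_{k\in I_j}M_k(1/20)\Bigr|\le20^d\sum_{k\in I_j'}|M_k(9/2)|\\
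&\le\frac C\kappa\,\bigl|Y\cap\{\tau>\kappa^d2^j\}\bigr| .
\end{align*}
Multiply by $2^{j+1}$, sum over $j\ge j_0$, and substitute in~\eqref{eq:heavy}:
\[
\sigma(N)\le C\kappa+C\kappa^{-d-1}\int_{Y\cap\{\tau>\kappa^d2^{j_0}\}}\tau\,dy .
\]
The function $\tau$ is integrable on $Y$. Letting $j_0\to\infty$ and then $\kappa\to0$ gives $\sigma(N)=0$.
\end{proof}

\subsection{Convergence in total variation}

For $\mu,\nu\in\Eac$, let $\phi$ be a Brenier potential from $\nu$ to $\mu$, let $\psi=\phi^*$, and set
\[
\Lambda(\mu,\nu)\coloneqq\int\tr\nabla^2\phi\,d\nu=\int\tr\bigl[(\nabla^2\psi)^{-1}\bigr]\,d\mu\in(0,\infty].
\]
This does not depend on the choice of $\phi$. The next lemma is an instance of the principle that strict convexity turns weak convergence into strong convergence~\cite{Vi}. Its role is analogous to that of the convergence criterion in~\cite[Section~3]{K}. For the opposite passage, from convergence of densities to convergence of Hessians, see~\cite{DF2}.

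\begin{lemma}\label{lem:criterion}
Let $\mu_n,\mu,\nu_n,\nu\in\Eac$, with $J(\mu_n,\mu)+\|\mu_n-\mu\|\to0$ and $J(\nu_n,\nu)\to0$. Then $\liminf\Lambda(\mu_n,\nu_n)\ge\Lambda(\mu,\nu)$. If $\Lambda(\mu_n,\nu_n)\to\Lambda(\mu,\nu)<\infty$, then $\|\nu_n-\nu\|\to0$.
\end{lemma}

\begin{proof}
We may pass to subsequences freely. Denote the densities by $f_n,f,\rho_n,\rho$, and assume that $f_n\to f$ a.e.\ and $\Lambda(\mu_n,\nu_n)\to\lambda\in[0,\infty]$. Let $\psi_n$ be Brenier potentials from $\mu_n$ to $\nu_n$. Since $a_{\mu_n}\to a_\mu$ uniformly, \eqref{eq:grad} bounds $\nabla\psi_n$ on every compact subset of $U_\mu$ for large $n$. After adding constants we may assume that $\psi_n\to\psi$ locally uniformly on $U_\mu$. Then $\nabla\psi_n\to\nabla\psi$ a.e.\ on $U_\mu$, so $\nabla\psi$ is the optimal map from $\mu$ to $\nu$.

Put $K_n=\nabla^2\psi_n$, $K=\nabla^2\psi$ and $H=K^{-1}$. Wherever $K_n$ and $K$ are positive definite,
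\begin{equation}\label{eq:square}
\tr K_n^{-1}=2\tr H-\tr(H^2K_n)+e_n,\qquad e_n\coloneqq\bigl|K_n^{-1/2}-K_n^{1/2}H\bigr|^2,
\end{equation}
with the Hilbert--Schmidt norm. By the theorems of Lusin and Egorov there is an increasing sequence of compact sets $Z\subset U_\mu$ with $\mu(Z)\to1$ such that, on each $Z$, the functions $f>0$ and $H$ are continuous, $f_n\to f$ uniformly, and $D_s^2\psi$ vanishes. For large $n$, the matrix $K_n$ is positive definite a.e.\ on $Z$.

Extend $fH^2$ from $Z$ to a continuous positive semidefinite field, and multiply it by cutoff functions decreasing to the indicator of $Z$. Since $D^2\psi_n\to D^2\psi$ as distributions and $K_n\Leb\le D^2\psi_n$, we obtain
\[
\limsup\int_Z\tr(H^2K_n)\,d\mu\le\int_Z\tr(H^2K)\,d\mu=\int_Z\tr H\,d\mu .
\]
Also $f_n/f\to1$ uniformly on $Z$, so~\eqref{eq:square} gives
\[
\lambda\ge\int_Z\tr H\,d\mu+\limsup\int_Ze_n\,d\mu .
\]
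Letting $Z$ increase proves the first assertion.

If $\lambda=\Lambda(\mu,\nu)<\infty$, the same inequality shows that $\int_Ze_n\,d\mu\to0$ for each $Z$. We may thus assume that $e_n\to0$ $\mu$-a.e. The bound $|I-K_nH|\le|K_n|^{1/2}e_n^{1/2}$ shows, at $\mu$-a.e.\ point, first that $K_n$ is bounded and then that $K_n\to K$. By~\eqref{eq:jac},
\[
\rho_n(\nabla\psi_n)=f_n/\det K_n\to f/\det K=\rho(\nabla\psi)>0\qquad\mu\text{-a.e.}
\]
For every continuous probability density $\beta$ it follows that
\[
\int\min\{\rho_n,\beta\}\,dy=\int\min\Bigl\{1,\frac{\beta(\nabla\psi_n)}{\rho_n(\nabla\psi_n)}\Bigr\}\,d\mu_n\to\int\min\{\rho,\beta\}\,dy .
\]
This means that $\|\nu_n-\beta\Leb\|\to\|\nu-\beta\Leb\|$. Hence $\limsup\|\nu_n-\nu\|\le2\|\nu-\beta\Leb\|$, and the right side can be made arbitrarily small.
\end{proof}

\section{Cracks of optimal maps}\label{sec:cracks}

We return to a general $g$ satisfying Assumption~\ref{asm:g}. Let $\nu_0$ be the standard Gaussian measure.

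\begin{definition}
For $\varphi\colon\R^d\to\R$, let $\partial^c\varphi$ be the set of pairs $(x,y)$ such that $y$ minimizes $g(x-\cdot)-\varphi$. We call $\varphi$ \emph{admissible} if it is Lipschitz and every $y\in\R^d$ belongs to such a pair.
\end{definition}

Let $\varphi$ be admissible. The set $\partial^c\varphi$ is closed and $c$-cyclically monotone. On it $|\nabla g(x-y)|$ is at most the Lipschitz constant of $\varphi$, so the displacements $x-y$ are bounded. If $\varphi$ is differentiable at $y$, the only possible $x$ is
\[
T_\varphi(y)\coloneqq y+\nabla g^*\bigl(-\nabla\varphi(y)\bigr).
\]
Put $\mu_\varphi\coloneqq(T_\varphi)_\#\nu_0$ and $\gamma_\varphi\coloneqq(T_\varphi,\id)_\#\nu_0$. Glue $\gamma_\varphi$ to any plan in $\Pi(\mu_\varphi,\nu)$ and integrate the inequality $c(x,y')-\varphi(y')\ge c(x,y)-\varphi(y)$. This shows that $\gamma_\varphi$ is optimal and that
\begin{equation}\label{eq:dual}
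J(\mu_\varphi,\nu)\ge J(\mu_\varphi,\nu_0)+\int\varphi\,d(\nu-\nu_0)\qquad\text{for }\nu\in E_0 .
\end{equation}

\begin{lemma}\label{lem:stability}
Let $\varphi_n\to\varphi$ locally uniformly, where all these functions are admissible with a common Lipschitz constant and $\mu_{\varphi_n},\mu_\varphi\in\Eac$. Let $J(\nu_n,\nu_0)\to0$ and let $\gamma_n\in\Pi(\mu_{\varphi_n},\nu_n)$ be optimal. If $(x_n,y_n)\in\supp\gamma_n$ and $y_n\to y$, then $(x_n)$ is bounded, and each of its limit points $x$ satisfies $(x,y)\in\partial^c\varphi$.
\end{lemma}

\begin{proof}
Limits of points of $\partial^c\varphi_n$ lie in $\partial^c\varphi$. Hence $T_{\varphi_n}\to T_\varphi$ a.e., and $\mu_{\varphi_n}\to\mu_\varphi$ weakly. By stability and uniqueness of optimal plans, $\gamma_n\to\gamma_\varphi$ weakly. Thus every point of $\supp\gamma_\varphi$ is a limit of points of $\supp\gamma_n$. Since displacements are bounded on $\supp\gamma_\varphi$, its projection to the second factor is all of $\R^d$.

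Put $w_n=x_n-y_n$. Suppose that along a subsequence $|w_n|\to\infty$ and $w_n/|w_n|\to e$. Choose a convergent sequence $(x_n',y_n')\in\supp\gamma_n$ with $v_n\coloneqq y_n'-y_n\to e$. By $c$-monotonicity, $g(w_n)-g(w_n-v_n)$ is bounded above. On the other hand, $w_n-|w_n|v_n=o(|w_n|)$, so convexity and the growth of $g$ give
\[
g(w_n)-g(w_n-v_n)\ge\frac{g(w_n)-g(w_n-|w_n|v_n)}{|w_n|}\to\infty .
\]
This contradiction shows that $(x_n)$ is bounded.

For a limit point $x$, the set $\{(x,y)\}\cup\supp\gamma_\varphi$ is $c$-cyclically monotone. It is therefore contained in $\partial^c\tilde\varphi$ for an everywhere finite function $\tilde\varphi$. Each $y'$ belongs to a pair $(x',y')\in\supp\gamma_\varphi\subset\partial^c\varphi\cap\partial^c\tilde\varphi$, with $x'-y'$ bounded. Hence $\tilde\varphi$ is locally Lipschitz, and $\nabla\tilde\varphi(y')=-\nabla g(x'-y')=\nabla\varphi(y')$ for a.e.\ $y'$. So $\tilde\varphi-\varphi$ is constant and $(x,y)\in\partial^c\varphi$.
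\end{proof}

Put $\Gamma_\varphi\coloneqq\{(x,y)\in\partial^c\varphi:x\in\supp\mu_\varphi\}$. The measures $\mu_\varphi$ and $(T_\varphi)_\#\Leb$ have the same support. Therefore the translate $\varphi^z\coloneqq\varphi(\cdot-z)$ satisfies
\begin{equation}\label{eq:translate}
\supp\mu_{\varphi^z}=z+\supp\mu_\varphi,\qquad\Gamma_{\varphi^z}=(z,z)+\Gamma_\varphi .
\end{equation}

\begin{definition}\label{def:crack}
An admissible function $\varphi$ has a \emph{crack} at $y$ if the compact set $X_y\coloneqq\{x-y:(x,y)\in\Gamma_\varphi\}$ does not contain the origin and, for some unit vector $e$ and some $\alpha\in\R$, the function
\[
s(w)\coloneqq e\cdot\nabla g(w)-\alpha
\]
takes both signs on $X_y$ and has no zero there.
\end{definition}

For the quadratic cost, a crack can be produced by a hole in the target.

\begin{lemma}\label{lem:hole}
Let $d\ge2$ and $g(x)=|x|^2/2$. There is an admissible function $\varphi$ with a crack such that $(T_\varphi)_\#\Leb$ has connected support and a density lying between two positive constants on this support.
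\end{lemma}

\begin{proof}
Take $0\le\chi\in C_c^\infty(\R^d)$ with $\chi(0)=1$, and let $\epsilon>0$ be so small that $\phi_\pm(y)=|y|^2/2\pm\epsilon y_1\chi(y)$ have Hessians between $I/2$ and $2I$. Put $\varphi(y)=-\epsilon|y_1|\chi(y)$. Then $(x,y)\in\partial^c\varphi$ means $x\in\partial\phi(y)$, where $\phi=\max\{\phi_+,\phi_-\}$ is strictly convex. The support of $(T_\varphi)_\#\Leb$ is
\[
\nabla\phi_+(\{y_1\ge0\})\cup\nabla\phi_-(\{y_1\le0\}),
\]
and the density on it lies between $2^{-d}$ and $2^d$. These two connected sets meet at distant points of $\{y_1=0\}$. By strict convexity, $X_0=\{\pm\epsilon e_1\}$, so there is a crack at the origin with $e=e_1$ and $\alpha=0$.
\end{proof}

For the other costs no hole is needed. Define
\[
F_v(\zeta)\coloneqq g\bigl(\nabla g^*(\zeta)-v\bigr)-g\bigl(\nabla g^*(\zeta)\bigr),\qquad v,\zeta\in\R^d .
\]
Quasi-concavity of all the functions $F_v$ is Loeper's form~\cite{Lo} of the Ma--Trudinger--Wang condition. Its failure for $|x|^p$ with $1<p\ne2$ is well known. In fact it fails for all non-quadratic costs of our class.

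\begin{lemma}\label{lem:rigidity}
Let $d\ge2$. If $F_v$ is quasi-concave for every $v$, then $g$ is a quadratic form.
\end{lemma}

\begin{proof}
Convexity of $g$ gives $F_v(\zeta)\ge-\zeta\cdot v$. For $v\ne0$, each closed convex set $\{F_v\ge t\}$ thus contains a half-space with normal $v$, and is therefore invariant under translations orthogonal to $v$. In particular $F_v(\zeta)=F_v(0)$ if $\zeta\cdot v=0$. This says that
\begin{equation}\label{eq:pythagoras}
g(x+t\xi)=g(x)+g(t\xi)\qquad\text{whenever }\nabla g(x)\cdot\xi=0 .
\end{equation}

Fix a two-dimensional subspace $S$ and $0\ne\xi\in S$. For $u\in S$, let $u+m(u)\xi$ be the minimum point of $g$ on $u+\R\xi$. By~\eqref{eq:pythagoras}, for every $a\in\R$,
\[
\inf_t\bigl[g(u+t\xi)-at\bigr]=g\bigl(u+m(u)\xi\bigr)-a\,m(u)+\inf_t\bigl[g(t\xi)-at\bigr].
\]
The infima are finite since $p>1$, and the left side is convex in $u$. Hence $g(u+m(u)\xi)-a\,m(u)$ is convex. Dividing by $|a|$ and letting $a\to\pm\infty$, we see that $m$ is affine. Since $m(0)=0$ and $m(\xi)=-1$, it vanishes on a line $\R\eta$ transversal to $\xi$. By~\eqref{eq:pythagoras} again,
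\[
g(t_1\xi+t_2\eta)=g_1(t_1)+g_2(t_2),\qquad g_1(t)\coloneqq g(t\xi),\quad g_2(t)\coloneqq g(t\eta).
\]

Repeat the argument with $\xi'=\xi+\eta$. It gives a nonzero vector $\eta'=\beta_1\xi+\beta_2\eta$ such that $\partial_{\xi'}\partial_{\eta'}g=0$ on $S$ in the sense of distributions, that is,
\[
\beta_1g_1''(t_1)+\beta_2g_2''(t_2)=0 .
\]
Neither $g_1''$ nor $g_2''$ is zero. Hence $\beta_1\beta_2\ne0$, and both second derivatives are constant. Thus $g$ is a quadratic form on every $S$. It satisfies the parallelogram identity and is continuous, so it is a quadratic form on $\R^d$.
\end{proof}

\begin{theorem}\label{thm:crack}
Let $d\ge2$ and suppose that $g$ is not a quadratic form. There is an admissible function $\varphi$ with a crack such that $(T_\varphi)_\#\Leb$ has a density lying between two positive constants on all of $\R^d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rigidity} there are $v$, a segment $[\zeta_0,\zeta_1]$ and a point $\zeta_*$ inside it such that
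\[
F_v(\zeta_*)<\min\{F_v(\zeta_0),F_v(\zeta_1)\}.
\]
Since $d\ge2$, a small translation of the three points makes the segment avoid the origin and preserves this inequality. Put $x_i=\nabla g^*(\zeta_i)$, $e=(\zeta_1-\zeta_0)/|\zeta_1-\zeta_0|$ and $\alpha=e\cdot\zeta_*$, and let $s$ be as in Definition~\ref{def:crack}.

On the torus $\R^d/L\Z^d$ consider the Lipschitz cost $\hat c(x,y)=\min_{k\in L\Z^d}g(x+k-y)$, and put
\[
\varphi_0(y)\coloneqq\min_{i=0,1}\bigl[\hat c(x_i,y)-g(x_i)\bigr].
\]
This is a periodic admissible function. We take $L$ so large that $\varphi_0(y)=\min_iF_y(\zeta_i)$ for $|y|\le|v|+1$.

Let $(x,0)\in\partial^c\varphi_0$ and $\zeta=\nabla g(x)$. Then $F_y(\zeta)\ge\varphi_0(y)$ for all $y$. Expanding to first order at $y=0$ gives $\zeta\in[\zeta_0,\zeta_1]$, and taking $y=v$ gives $\zeta\ne\zeta_*$. Hence $x\ne0$ and $s(x)\ne0$. For small $r>0$, the minimum defining $\varphi_0$ is attained only at $i=1$ near $re$, and only at $i=0$ near $-re$. By closedness of $\partial^c\varphi_0$ we can therefore fix $r>0$ such that all $(x,y)\in\partial^c\varphi_0$ with $y\in\ell\coloneqq[-re,re]$ satisfy
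\begin{equation}\label{eq:open}
x\ne y,\qquad s(x-y)\ne0,\qquad\pm s(x-y)>0\ \text{ if }y=\pm re .
\end{equation}

We now smooth the target, as in~\cite{Lo}. Let $\lambda$ be the uniform probability measure on the torus, and let measures $\lambda_m$ with smooth positive densities converge weakly to $\lambda_0\coloneqq(T_{\varphi_0})_\#\lambda$. Take a $\hat c$-conjugate pair of Kantorovich potentials for $(\lambda_m,\lambda)$, and let $\varphi_m$ be its second member, normalized by $\varphi_m(0)=0$. Lifted to $\R^d$, these functions are admissible with a common Lipschitz constant. If $(x,y)$ lies in the support of an optimal plan and is lifted so that $\hat c(x,y)=g(x-y)$, then $(x,y)\in\partial^c\varphi_m$. Hence $T_{\varphi_m}$ pushes $\lambda$ to $\lambda_m$. It commutes with lattice translations, so $(T_{\varphi_m})_\#\Leb$ has a smooth positive periodic density.

Any uniform limit point $\varphi_\infty$ of $(\varphi_m)$ is a Kantorovich potential for $(\lambda_0,\lambda)$ \cite[Section~1.6]{S}. Periodicity of $\varphi_0$ gives $\hat c(x,y)=g(x-y)$ on $\partial^c\varphi_0$, and the plan $(T_{\varphi_0},\id)_\#\lambda$ is optimal for $\hat c$. So a.e.\ $y$ minimizes $\hat c(T_{\varphi_0}(y),\cdot)-\varphi_\infty$, and hence also $g(T_{\varphi_0}(y)-\cdot)-\varphi_\infty$. It follows that $\nabla\varphi_\infty=\nabla\varphi_0$ a.e. Thus $\varphi_m\to\varphi_0$ uniformly.

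By compactness, \eqref{eq:open} also holds for $\partial^c\varphi_m=\Gamma_{\varphi_m}$ when $m$ is large. The points $y\in\ell$ that belong to a pair with $s(x-y)>0$ form a nonempty closed set, and so do those that belong to a pair with $s(x-y)<0$. These two sets cover $\ell$, so they intersect. At a common point $\varphi_m$ has a crack.
\end{proof}

\section{Densities of Fr\'echet barycenters}\label{sec:bary}

\subsection{Second order balance}

In this subsection $g(x)=|x|^2/2$, the distribution $P$ is regular, and $\nu=\bary(P)$. We first collect known facts about finite families~\cite{AC,KP,Ma}.

\begin{lemma}\label{lem:finite}
Almost surely the measures $\bm\nu_n$ have densities $\bm\rho_n$ with $\sup_n\|\bm\rho_n\|_\infty<\infty$, and $\int\Lambda(\mu,\bm\nu_n)\,d\bm P_n(\mu)=d$ for every $n$. The barycenter $\nu$ has a bounded density.
\end{lemma}

\begin{proof}
Let $f_i$ be the density of $\bm\mu_i$. Since it is bounded, $\bm\nu_n$ is absolutely continuous, and Brenier potentials $\phi_i$ from $\bm\nu_n$ to $\bm\mu_i$ satisfy $\frac1n\sum_i\nabla\phi_i=\id$ $\bm\nu_n$-a.e.~\cite{AC}. Hence $\frac1n\sum_i\nabla^2\phi_i=I$ $\bm\nu_n$-a.e., which gives the identity for $\Lambda$. By~\eqref{eq:jac} and the inequality of arithmetic and geometric means, $(\bm\rho_n/\|f_i\|_\infty)^{1/d}\le\frac1d\tr\nabla^2\phi_i$. Averaging over $i$ yields
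\[
\|\bm\rho_n\|_\infty\le\Bigl(\frac1n\sum_{i\le n}\|f_i\|_\infty^{-1/d}\Bigr)^{-d}.
\]
The average converges a.s.\ to a limit in $(0,\infty]$. The resulting bound passes to $\nu$ by~\eqref{eq:K}.
\end{proof}

\begin{theorem}\label{thm:balance}
For the quadratic cost and a regular distribution $P$, the Brenier potentials $\phi_\mu$ from $\nu=\bary(P)$ to $\mu$ satisfy
\[
\int\nabla^2\phi_\mu(y)\,dP(\mu)=I\qquad\text{for $\nu$-a.e.\ }y .
\]
In particular, $\int\Lambda(\mu,\nu)\,dP(\mu)=d$.
\end{theorem}

\begin{proof}
Write $U=U_\nu$ and fix $y_0\in U$. Consider the pairs $(\mu,\phi)\in E_0\times C(U)$ such that $\phi$ is convex, $\phi(y_0)=0$, $(\nabla\phi)_\#\nu=\mu$, and $D^2_s\phi$ vanishes on $G_\nu\cap U$. They form a Borel set, since the Lebesgue decomposition of a measure is a Borel operation. By Lemma~\ref{lem:finite} and Theorem~\ref{thm:MA}, every regular $\mu$ occurs in such a pair. The Jankov--von Neumann theorem~\cite[Theorem~18.1]{Ke} gives a $P$-measurable selection $\mu\mapsto\phi_\mu$.

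By~\eqref{eq:grad}, the local Lipschitz constants of $\phi_\mu$ are $P$-integrable. Hence $\Phi\coloneqq\int\phi_\mu\,dP$ is a finite convex function on $U$, with $\nabla\Phi=\int\nabla\phi_\mu\,dP$ a.e.\ and $D^2\Phi=\int D^2\phi_\mu\,dP$ as measures. Moreover,
\begin{align*}
\int J\bigl(\mu,(\nabla\Phi)_\#\nu\bigr)\,dP&\le\frac12\iint|\nabla\phi_\mu-\nabla\Phi|^2\,d\nu\,dP\\
&=\int J(\mu,\nu)\,dP-\frac12\int|\nabla\Phi(y)-y|^2\,d\nu(y).
\end{align*}
Since $\nu$ is the barycenter, $\nabla\Phi=\id$ $\nu$-a.e., and therefore $\nabla^2\Phi=I$ $\nu$-a.e.

Choose a Borel set $G'\subset G_\nu\cap U$ of full $\nu$-measure on which $\nabla^2\Phi=I$ and $D^2_s\Phi$ vanishes. For every Borel set $A\subset G'$ that is relatively compact in $U$,
\[
|A|\,I=D^2\Phi(A)=\int D^2\phi_\mu(A)\,dP=\int_A\int\nabla^2\phi_\mu(y)\,dP\,dy .
\]
The last equality holds because all the singular parts $D_s^2\phi_\mu$ vanish on the same set $G_\nu\cap U$. Since $A$ is arbitrary, the theorem follows.
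\end{proof}

\subsection{Consistency of densities}

\begin{theorem}[law of large numbers for densities]\label{thm:lln}
Let $d\ge1$, let $g$ be a positive definite quadratic form, and let $P$ be regular. Then $\bary(P)$ has a bounded density $\rho$, and almost surely the densities $\bm\rho_n$ of the empirical barycenters converge to $\rho$ in $L^q(\R^d)$ for every $1\le q<\infty$.
\end{theorem}

\begin{proof}
A linear change of variables preserves regularity and reduces the theorem to $g(x)=|x|^2/2$. Put $\nu=\bary(P)$. By Lemma~\ref{lem:finite} the densities are uniformly bounded, so it suffices to prove that $\|\bm\nu_n-\nu\|\to0$.

Equip $\Eac$ with the metric $J(\mu,\mu')^{1/2}+\|\mu-\mu'\|$. This metric is separable and weakly lower semicontinuous, so it generates the same Borel sets as the weak topology. By Lemma~\ref{lem:criterion}, each function $\Lambda(\cdot,\nu')$ with $\nu'\in\Eac$ is Borel. Empirical measures on a separable metric space converge weakly almost surely. Fix an outcome for which $\bm P_n\to P$ weakly on this space, and for which~\eqref{eq:K} and the conclusions of Lemma~\ref{lem:finite} hold.

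Suppose that $\|\bm\nu_n-\nu\|\ge\epsilon>0$ along a subsequence, and restrict attention to it. By Skorokhod's theorem, on an auxiliary probability space there are random elements $\xi_n$ and $\xi$ of $\Eac$ with laws $\bm P_n$ and $P$ such that $\xi_n\to\xi$ a.s. Theorem~\ref{thm:balance} gives $\E\Lambda(\xi,\nu)=d$, so $\Lambda(\xi,\nu)$ is finite a.s. The two assertions of Lemma~\ref{lem:criterion} now imply
\[
\liminf\Lambda(\xi_n,\bm\nu_n)>\Lambda(\xi,\nu)\quad\text{a.s.}
\]
By Fatou's lemma, $\liminf\E\Lambda(\xi_n,\bm\nu_n)>d$. But each of these expectations equals $d$ by Lemma~\ref{lem:finite}, a contradiction.
\end{proof}

\subsection{Gaps in empirical barycenters}

Let $g$ again be any function satisfying Assumption~\ref{asm:g}.

\begin{theorem}\label{thm:gaps}
Let $\varphi$ be an admissible function with a crack, such that $\mu_\varphi\in\Eac$. There are a distribution $P$ and a constant $c_0>0$ with the following properties.
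\begin{enumerate}
\item[(a)] $P$ is concentrated on the measures $\mu_{\varphi^z}$, $z\in\R^d$, and on two regular measures of full support.
\item[(b)] $\int J(\mu,\delta_0)\,dP<\infty$, and $\bary(P)$ is the standard Gaussian measure $\nu_0$.
\item[(c)] Almost surely, $\nu_0(\R^d\setminus\supp\bm\nu_n)\ge c_0$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
After translating $\varphi$, we may assume that the crack is at the origin. Let $X_0,e,\alpha,s$ be as in Definition~\ref{def:crack}.

\emph{Step 1: a neighbourhood of the crack.}
Choose $R\ge1$ such that the annulus $V=\{1/R<|w|<R\}$ contains $X_0$ and the two points $\nabla g^*(\pm e)$. Let $\nabla^2g\le bI$ on $\{1/(2R)\le|w|\le2R\}$. Suppose that $(x,y)$ and $(x',y+te)$ belong to a $c$-monotone set, that $0<t\le1/(2R)$, and that their displacements $w,w'$ lie in $V$. Then $g(w)+g(w')\le g(w-te)+g(w'+te)$, and Taylor's formula gives
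\begin{equation}\label{eq:mono}
s(w')\ge s(w)-bt .
\end{equation}

Choose $\delta>0$ with $|s|>\delta$ on $X_0$. Next choose $0<r<\min\{1/(4R),\delta/b\}$ such that $x-y\in V$ and $|s(x-y)|>\delta$ for all $(x,y)\in\Gamma_\varphi$ with $|y|\le r$. Since $s$ takes both signs on $X_0$, inequality~\eqref{eq:mono} shows that $s(x-te)$ has the sign of $t$ whenever $(x,te)\in\Gamma_\varphi$ and $0<|t|\le r$.

Let $W$ be the open set of pairs $(x,y)$ such that
\[
x-y\in V,\qquad|s(x-y)|>\delta,\qquad (y\cdot e)\,s(x-y)>0\ \text{ if }|y\cdot e|\ge r/3 .
\]
It contains all points of $\Gamma_\varphi$ with $y\in\ell\coloneqq[-re,re]$. By~\eqref{eq:translate} and compactness there is $\eta>0$ such that $W$ contains all $(x,y)\in\Gamma_{\varphi^z}$ with $|z|\le\eta$ and $\dist(y,\ell)\le2\eta$.

\emph{Step 2: the distribution.}
Let $\bm z$ have a smooth density supported in $B_\eta(0)$. Since $\varphi$ is Lipschitz, $\bar\varphi\coloneqq\E\varphi^{\bm z}$ is smooth, with bounded first and second derivatives. For small $\epsilon>0$ put
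\[
\varphi_\pm(y)\coloneqq\pm e\cdot y-\frac\epsilon{1-\epsilon}\,\bar\varphi(y).
\]
The displacements $w=T_{\varphi_\pm}(y)-y$ lie in a fixed compact subset of $V$. For such $w$ and all $v$,
\[
g(w-v)-g(w)+\nabla g(w)\cdot v\ge c_1\min\{|v|,|v|^2\},
\]
with $c_1>0$ independent of $\epsilon$. The first order Taylor remainder of $\varphi_\pm$ is at most $C\epsilon\min\{|v|,|v|^2\}$. Hence $\varphi_\pm$ are admissible when $\epsilon$ is small. The maps $T_{\varphi_\pm}-\id$ are bounded and have derivative $O(\epsilon)$. So $T_{\varphi_\pm}$ are bi-Lipschitz diffeomorphisms of $\R^d$, and $\mu_{\varphi_\pm}$ are regular with full support. Fix such an $\epsilon$.

Let the random function $\bm\varphi$ equal $\varphi^{\bm z}$ with probability $\epsilon$, and each of $\varphi_\pm$ with probability $(1-\epsilon)/2$. Let $P$ be the law of $\mu_{\bm\varphi}$. The displacements are uniformly bounded and $\E\bm\varphi\equiv0$. Averaging~\eqref{eq:dual} gives $\bary(P)=\nu_0$. This proves (a) and (b).

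\emph{Step 3: the empirical plans.}
Realize the sample as $\bm\mu_i=\mu_{\bm\varphi_i}$, with independent copies $\bm\varphi_i$ of $\bm\varphi$. Call the index $i$ \emph{cracked} if $\bm\varphi_i$ was drawn as a translate of $\varphi$, and let $k_n$ be the number of cracked indices $i\le n$. Fix an outcome for which $k_n/n\to\epsilon$ and~\eqref{eq:K} holds.

Let $\gamma_{i,n}\in\Pi(\bm\mu_i,\bm\nu_n)$ be the optimal plans. For all large $n$ and all $i\le n$, every $(x,y)\in\supp\gamma_{i,n}$ with $\dist(y,\ell)\le2\eta$ satisfies
\begin{equation}\label{eq:localize}
x-y\in V,\qquad\text{and}\qquad(x,y)\in W\ \text{ if $i$ is cracked}.
\end{equation}
Otherwise we could take a sequence of violations along which the points $y$ converge, and along which the functions $\bm\varphi_i$ are either one fixed $\varphi_\pm$ or translates $\varphi^{z_n}$ with $z_n\to z$. By Lemma~\ref{lem:stability} and~\eqref{eq:translate}, a limit pair would lie in $\partial^c\varphi_\pm$ or in $\Gamma_{\varphi^z}$. Since $V$ and $W$ are open, this contradicts Steps 1 and 2.

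Fix a large $n$ and glue the plans $\gamma_{i,n}$ along $\bm\nu_n$. For almost every tuple $(x_1,\dots,x_n,y)$, the point $y$ minimizes $\sum_ig(x_i-\cdot)$. If it did not, moving $y$ to the minimum point would improve on $\bm\nu_n$. Hence
\begin{equation}\label{eq:first-order}
\sum_{i\le n}\nabla g(x_i-y)=0
\end{equation}
on the support of the glued measure. The points $x_i$ are bounded by~\eqref{eq:localize} when $y$ is near $\ell$. So every $y\in\supp\bm\nu_n$ with $\dist(y,\ell)\le\eta$ belongs to a tuple in this support.

\emph{Step 4: counting the gaps.}
Fix $y'\perp e$ with $|y'|\le\eta$, and consider the compact set
\[
S\coloneqq\{t\in[-r,r]:y'+te\in\supp\bm\nu_n\}.
\]
We claim that
\begin{equation}\label{eq:gaps}
\bigl|[-r,r]\setminus S\bigr|\ge\min\Bigl\{\frac{2r}3,\ \frac{2\delta k_n}{bn}\Bigr\}.
\end{equation}
We may assume that $S$ meets both $[-r,-r/3]$ and $[r/3,r]$. For each $t\in S$ choose a tuple $(x_1(t),\dots,x_n(t),y'+te)$ as in Step 3, and put
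\[
u_i(t)\coloneqq s\bigl(x_i(t)-y'-te\bigr)+bt .
\]
By~\eqref{eq:mono}, each $u_i$ is nondecreasing on $S$. By~\eqref{eq:first-order}, $\sum_iu_i(t)=n(bt-\alpha)$. Hence each $u_i$ is $nb$-Lipschitz on $S$.

Let $i$ be cracked. By~\eqref{eq:localize}, the continuous function $u_i(t)-bt$ on $S$ avoids $[-\delta,\delta]$, is negative at $\min S$, and is positive at $\max S$. The last point where it is negative is therefore the left endpoint of a gap of $S$, and $u_i$ increases by at least $2\delta$ across this gap. The total increase of $\sum_iu_i$ across all gaps of $S$ is thus at least $2\delta k_n$. It also equals $nb$ times the total length of these gaps. This proves~\eqref{eq:gaps}.

Finally, integrate~\eqref{eq:gaps} over $y'$. Since $k_n/n\to\epsilon$ and the Gaussian density is bounded below on the cylinder swept out by these segments, we obtain (c).
\end{proof}

\begin{corollary}[characterization of the quadratic cost]\label{cor:main}
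Let $d\ge2$ and let $g$ satisfy Assumption~\ref{asm:g}. Then the following statements are equivalent:
\begin{enumerate}
\item $g$ is a quadratic form;
\item $\|\bm\nu_n-\bary(P)\|\to0$ a.s.\ for every regular distribution $P$.
\end{enumerate}
If $g$ is not a quadratic form, there is a regular distribution $P$, concentrated on measures of full support, such that $\bary(P)=\nu_0$ and almost surely
\[
\liminf_{n\to\infty}\|\bm\nu_n-\nu_0\|\ge\liminf_{n\to\infty}\nu_0(\R^d\setminus\supp\bm\nu_n)>0 .
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lln} gives $(1)\Rightarrow(2)$. If $g$ is not a quadratic form, take $\varphi$ from Theorem~\ref{thm:crack}. Each map $T_{\varphi^z}$ has bounded displacement and sends $\Leb$ to a measure comparable to $\Leb$. The Gaussian density is bounded and locally bounded below, so each $\mu_{\varphi^z}$ is regular with full support. Now apply Theorem~\ref{thm:gaps}.
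\end{proof}

\begin{corollary}[connected supports do not suffice]
For $d\ge2$, Theorem~\ref{thm:lln} becomes false if ``convex'' is replaced by ``connected'' in Definition~\ref{def:regular}.
\end{corollary}

\begin{proof}
Take $\varphi$ from Lemma~\ref{lem:hole}. As in the previous proof, each $\mu_{\varphi^z}$ has a bounded density that is bounded below on bounded subsets of its connected support. Apply Theorem~\ref{thm:gaps}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lln} gives no rate of convergence. The densities in Corollary~\ref{cor:main} satisfy the same bounds as in Theorem~\ref{thm:lln}, but they need not be continuous. We leave open whether the failure for non-quadratic costs also occurs with smooth densities.
\end{remark}

\end{document}
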